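# Early accept: sharp limits of distribution-free futility stopping for two-agent permutation tests

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaStop (Mathieu et al., 2024) compares randomized algorithms with a group sequential permutation test on the difference of mean scores. Its authors propose a heuristic for accepting equality early, and leave its guarantees open. We show that, for any value of its parameter and a suitable large budget, this heuristic can reduce the power from nearly 1 to nearly 0.

We then determine what the best rule can do for two agents, when it may lose at most $\beta$ of power for *every* pair of score distributions. We fix the number of interims, let their size tend to infinity, and measure savings on finite-variance scores. For tests with fixed nominal levels, the problem reduces exactly to a model with two parameters: a Gaussian drift and a Poisson rate of unseen outliers. For AdaStop at level $\alpha\to0$ with $\beta=\alpha^r$, the fraction of the budget that can be saved on agents with equal means is $1/\max(1+r,2^r)$, up to rounding to an interim. The Gaussian value is $1/(1+r)$. For the fixed-budget test at a fixed level, with enough interims, the best expected saving has order $\beta^{1/\lceil\log_2(1/\alpha)\rceil}$ as $\beta\to0$.

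The rules attaining these limits keep their power guarantee at every sample size and for all distributions. They involve a tuning constant whose existence we prove but which we do not compute.

## 1 Introduction

Training a deep reinforcement learning agent is expensive, so comparisons of agents should use few runs. AdaStop collects scores in batches, called interims, and stops when a permutation test detects a difference. When two agents are alike, it usually exhausts its budget. The comparisons that find nothing are therefore the most expensive ones.

Mathieu et al. (2024, Appendix F) address this with an *early accept* heuristic, which cuts one of their experiments from 30 scores per agent to 10 without changing the decisions. They list guarantees for it as future work. Since AdaStop is distribution-free, the natural guarantee is that early acceptance costs at most $\beta$ of power whatever the score distributions are. How much of the budget can be saved under this constraint?

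Two things can overturn an early acceptance. The remaining scores may drift slightly in favour of one agent, which is the risk covered by classical stochastic curtailment. Alternatively, one agent may have rare and very successful runs that have not yet appeared. Each such run roughly halves the permutation p-value, however many ordinary scores have been collected.

We prove that, for two agents and large interims, these are the only two risks a rule must pay for. A simple check on the observed range removes all others. In the small-level limit, on agents with equal means, the drift sets the price when $\beta\ge\alpha$ and the unseen runs set it when $\beta<\alpha$. At $\beta=\alpha$, the threshold is half of the budget.

Section 2 defines the problem, analyses the existing heuristic and states our limitations. Section 3 reviews earlier work and introduces the limit model. Section 4 gives the rule and the matching lower bounds, and Section 5 illustrates them. Appendix A lists the notation, and Appendices B to E contain the proofs.

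## 2 Early acceptance and the loss of power

### 2.1 Definitions

Two agents produce independent **scores** $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. These arrive in $K\ge2$ **interims** of $N$ scores per agent, so $n=NK$. Put
$$t_k=k/K,\qquad D_k=\sum_{l\le kN}(X_l-Y_l).$$

A **relabelling** $\sigma$ gives the sign $+$ to $N$ of the $2N$ scores of each interim and the sign $-$ to the others. It is uniform and independent across interims. Let $D_k(\sigma)$ be the signed sum over the first $k$ interims, and let
$$p_k^\pm=\mathbb P_\sigma\big(\pm D_k(\sigma)\ge \pm D_k\big),\qquad p_k=\mathbb P_\sigma\big(|D_k(\sigma)|\ge|D_k|\big).$$
By symmetry, $p_k=\min(1,2p_k^+,2p_k^-)$.

At level $\alpha\in(0,1/2)$, **AdaStop** rejects at the first interim $\rho$ at which $|D_k|>\overline B_k$, where
$$\overline B_k=\inf\big\{b>0:\ \mathbb P_\sigma(\sigma\in\widehat S_k,\ |D_k(\sigma)|\ge b)\le\alpha/K\big\}.$$
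Here $\widehat S_k$ is the set of relabellings that crossed no boundary before interim $k$, and $\rho=\infty$ if there is no rejection. We use all relabellings and do not round $\alpha/K$. We have
$$p_k\le\alpha/K\ \Longrightarrow\ \rho\le k,\qquad\qquad \rho=k\ \Longrightarrow\ p_k\le k\alpha/K.\tag{1}$$
The first implication holds because $D_k(\sigma)$ takes finitely many values. The second holds because each interim removes relabellings of mass at most $\alpha/K$.

**Definition 1.** An *early-accept rule* is a possibly randomized stopping time $\tau$ with values in $\{1,\dots,K-1,\infty\}$. It is *$\beta$-safe for AdaStop* if $\mathbb P(\tau<\rho<\infty)\le\beta$ for all $P,Q$.

The probability in this definition is exactly the power lost by accepting at $\tau$. The rejection boundaries are unchanged, so the type I error cannot increase.

We also consider tests with fixed **nominal levels** $\gamma\in[0,1/2)^K$, where $\gamma_K>0$. Their two conclusions are the events $E^\pm=\{\exists j:\ p_j^\pm\le\gamma_j\}$, and we put
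$$\mathrm{Loss}_\gamma(\tau)=\sup_{P,Q}\ \max_\pm\ \mathbb P(\tau<\infty,\ E^\pm).$$
The **fixed-budget test** has $\gamma=(0,\dots,0,\alpha/2)$. By (1), AdaStop lies between the tests with $\gamma_j\equiv\alpha/(2K)$ and $\gamma_j\equiv\alpha/2$.

Safety is required for all distributions, but we measure savings where the comparison is difficult. Let $X^\circ,Y^\circ$ have equal means and $v^2=\operatorname{Var}X^\circ+\operatorname{Var}Y^\circ\in(0,\infty)$. The **local model with drift $\mu$** is
$$X=X^\circ+\mu v/\sqrt n,\qquad Y=Y^\circ .$$
Drift $0$ covers any two finite-variance agents with equal means that are not both deterministic.

### 2.2 The current approach

The heuristic of Mathieu et al. (2024) with parameter $\beta$ accepts when the test does not reject and $|D_k|<\underline B_k$, where
$$\underline B_k=\sup\big\{b>0:\ \mathbb P_\sigma(\sigma\in\widehat S_k,\ |D_k(\sigma)|\le b)\le\beta/K\big\},\qquad\sup\emptyset=0.$$
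The set $\widehat S_k$ now takes both boundaries into account. (Their formulas for the levels interchange $\alpha$ and $\beta$. We follow their text, and the theorem below covers both readings.)

**Theorem 1.** *Let $\alpha,\beta,\eta\in(0,1/2)$.*

*(a) If $P=Q$, the heuristic accepts early with probability at most $\beta$.*

*(b) There are $N$, $K$ and laws $P,Q$ on $[0,1]$ with different means for which AdaStop has power at least $1-\eta$ without the heuristic and at most $\eta$ with it.*

Appendix B contains the proof. Thus $\beta$ limits how often the heuristic helps on identical agents, and places no limit on the power it can lose.

### 2.3 Limitations

Our optimality results concern two agents and the difference of means. They take $N\to\infty$ with $K$ fixed, as does the asymptotic theory of AdaStop. Limits in $\alpha$ or $\beta$ are taken afterwards.

Our safety guarantees and Proposition 1 hold for every $N$. However, the constant $\varepsilon$ in our rule comes from a compactness argument, and we claim no savings at sizes such as $N=5$. The lower bounds use the fact that no bound on the scores is known in advance.

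## 3 Curtailing a permutation test

### 3.1 Literature overview

**Conditional power.** Lan, Simon and Halperin (1982) stop when rejection has become unlikely under a specified alternative, and bound the loss of power at that alternative. The recent predictive futility rule of Holmes and Walker (2026, Section S11) is also tied to a design alternative.

**Reverse curtailment.** Conditioning on the final sufficient statistic gives bounds that are uniform over a parametric family (Xiong, 1995; Jennison and Turnbull, 2000, Chapter 10). Our explicit rule uses this idea, and the term $m=0$ of (3) below is its Gaussian version.

**Deterministic curtailment.** One may stop when no future data can change the decision, as Alling (1963) does for the Wilcoxon test. For the difference of means this saves very little, because $\lceil\log_2(1/\gamma_K)\rceil$ large scores force a rejection.

**Rare observations and limit experiments.** Contamination by rare large values goes back to Bahadur and Savage (1956). The effect of extreme values on permutation laws is studied by Aue, Berkes and Horváth (2008). Representing stopping rules in a Gaussian limit follows Le Cam's theory (van der Vaart, 1998; Hirano and Porter, 2023).

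We know of no earlier work that identifies the least favourable distributions for curtailing this permutation test, or the optimal saving over all distributions.

### 3.2 The Gaussian–Poisson model

Let $\mu\in\mathbb R$ and $\lambda\ge0$. Under $\mathbb P_{\mu,\lambda}$, let $(W_k)_{k\le K}$ and $(M_k)_{k\le K}$ be independent random walks started at $0$, with steps $\mathcal N(\mu/K,1/K)$ and $\mathrm{Poisson}(\lambda/K)$ respectively. With $\overline\Phi$ the standard normal tail, put
$$\pi_j^\pm=2^{-M_j}\,\overline\Phi\big(\pm W_j/\sqrt{t_j}\big).$$
The walk $W$ describes the ordinary scores, $M$ counts the outliers, and $\pi_j^\pm$ stands for $p_j^\pm$.

A **Gaussian rule** $h$ consists of measurable functions $h_k:\mathbb R^k\to[0,1]$ for $k<K$. Its stopping time $\tau^h$ is the first $k$ at which a fresh uniform variable falls below $h_k(W_1,\dots,W_k)$, or $\infty$ if there is none. Equivalently, it is given by $g_k=\mathbb P(\tau^h=k\mid W_1,\dots,W_k)$, through $h_k=g_k/(1-\sum_{i<k}g_i)$ with $0/0=0$. Define
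$$\mathcal L_\gamma(h)=\sup_{\mu,\lambda}\ \max_\pm\ \mathbb P_{\mu,\lambda}\big(\tau^h<\infty,\ M_{\tau^h}=0,\ \exists j:\ \pi_j^\pm\le\gamma_j\big).\tag{2}$$
We write $\mathbb P_\mu$ for events that do not involve $M$.

For real data, let $s_k^2$ be the sum of the two agents' empirical variances after $k$ interims, with divisor $kN$. Let $R_k$ be the larger of their two empirical ranges. The next lemma, proved in Appendix D, connects the data to the model.

**Lemma 1.** *Consider a sequence of experiments with $K$ fixed and $N\to\infty$. Let $(X_l')$ and $(Y_l')$ be independent i.i.d. samples, whose laws may vary along the sequence, with $v^2=\operatorname{Var}X'+\operatorname{Var}Y'\in(0,\infty)$. Assume that $\sqrt n(\mathbb EX'-\mathbb EY')/v\to\mu$, and that for each $\delta>0$,*
$$v^{-2}\,\mathbb E\big[\xi^2\mathbf 1\{|\xi|>\delta v\sqrt N\}\big]\to0\quad\text{for }\xi=X'-\mathbb EX'\text{ and }\xi=Y'-\mathbb EY'.$$
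*Mark the $2n$ positions independently of each other and of the scores. The marking probability depends only on the agent, and the expected number of marks tends to $\lambda<\infty$. Obtain the observed scores by changing the marked ones arbitrarily.*

*Let primes denote statistics of the unchanged scores. Put $W_k=D_k'/(v\sqrt n)$, and let $M_k$ count the marks in the first $k$ interims. Then:*

1. *$(W,M)$ converges in law to $\mathbb P_{\mu,\lambda}$. In probability, $s_k'/v\to1$ and $R_k'/(v\sqrt N)\to0$.*
2. *The observed p-values satisfy $p_j^\pm\ge\pi_j^\pm-o_P(1)$.*
3. *If only $X$-scores are marked, and each is increased by a sufficiently large constant $G_N$, then $p_j^+=\pi_j^++o_P(1)$. If each is decreased by $G_N$, then $p_j^-=\pi_j^-+o_P(1)$.*

In the limit, $\pi_j^\pm$ has no atoms. Indices with $\gamma_j=0$ can be ignored, since all these p-values are positive. The $o_P(1)$ terms therefore do not affect limiting rejection probabilities.

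## 4 Screened early acceptance

We apply a Gaussian rule only when no observed score is large enough to matter on its own.

> **Algorithm 1 (screened early accept).** *Parameters:* a Gaussian rule $h$ and $\varepsilon>0$.
>
> At each interim $k<K$:
> 1. Check the **screen** $0<R_k\le\varepsilon s_k\sqrt N$.
> 2. If it holds, accept with probability $h_k\big(D_1/(s_k\sqrt n),\dots,D_k/(s_k\sqrt n)\big)$.
> 3. If there was no acceptance, continue.

*Definition of the boundary.* For AdaStop we use an explicit $h$. Let $m_*=\lceil\log_2(1/\alpha)\rceil$. Put $z_m=\overline\Phi^{-1}(2^{m-1}\alpha)>0$ for $0\le m<m_*$, and $z_{m_*}=0$. Define
$$\Psi(t,w)=\max_{0\le m\le m_*}\ (1-t)^m\exp\left(-\frac{(tz_m-|w|)_+^2}{2t(1-t)}\right).\tag{3}$$
The $m$-th term accounts for $m$ unseen outliers, with a Gaussian fluctuation supplying the rest of the evidence. We take
$$h_k(w_1,\dots,w_k)=\mathbf 1\big\{\Psi(t_k,w_k)\le\beta/K^2,\ \ |w_i|<z_0\sqrt{t_i}\text{ for all }i\le k\big\}.\tag{4}$$

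### 4.1 Theoretical guarantees and lower bounds

Our main theorem says that (2) is exactly the constraint imposed by safety over all distributions.

**Theorem 2 (Exact reduction).** *Fix $K$, nominal levels $\gamma$, and $\beta\in(0,1)$.*

*(a) Let $\tau_N$ be any rules with $\mathrm{Loss}_\gamma(\tau_N)\le\beta$, and fix a local model with drift $\mu$. Every limit point, as $N\to\infty$, of the law of $\tau_N$ is the law of $\tau^h$ under $\mathbb P_\mu$ for some Gaussian rule with $\mathcal L_\gamma(h)\le\beta$.*

*(b) Conversely, let $\mathcal L_\gamma(h)\le\beta$ and $\eta\in(0,1)$. There are $h'$ and $\varepsilon>0$ such that Algorithm 1 with these parameters has $\mathrm{Loss}_\gamma\le\beta$ for every $N$. In every local model with $|\mu|\le1/\eta$, the law of its stopping time has a limit within total variation distance $\eta$ of the law of $\tau^h$ under $\mathbb P_\mu$.*

The obstruction caused by unseen outliers is also present at finite sample sizes.

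**Proposition 1.** *Let $m=\lceil\log_2(1/\gamma_K)\rceil$. For every $N$ and $K$, every rule $\tau$, all $P,Q$, and every $k\ge1$ with $(K-k)N\ge m$,*
$$\mathbb P(\tau\le k)\le\Big(\frac e{1-t_k}\Big)^m\,\mathrm{Loss}_\gamma(\tau).$$

Both results are proved in Appendix C. We now solve the limit problem in two regimes. For $t\in(0,1)$ and $\theta\in[0,1)$, let
$$J(t,\theta)=\min_{0\le x\le1}\left[\frac t{1-t}(x-\theta)_+^2+(1-x^2)\log_2\frac1{1-t}\right].$$

**Theorem 3 (Earliest safe acceptance for AdaStop).** *For all $K$, $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, there is $\varepsilon>0$ such that Algorithm 1 with the rule (4) is $\beta$-safe for AdaStop for every $N$.*

*Now fix $1\le k<K$, $r>0$, $\theta\in[0,1)$ and the laws of $X^\circ,Y^\circ$. Take $\beta=\alpha^r$ and the local model with drift $\theta\sqrt{2\log(1/\alpha)}$.*

*(a) If $J(t_k,\theta)<r$, every family of $\beta$-safe rules satisfies*
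$$\lim_{\alpha\to0}\ \limsup_{N\to\infty}\ \mathbb P(\tau\le k,\ \tau<\rho)=0.$$

*(b) If $J(t_k,\theta)>r$, the rule above satisfies*
$$\lim_{\alpha\to0}\ \liminf_{N\to\infty}\ \mathbb P(\tau\le k,\ \tau<\rho)=1.$$

*Agents with equal means.* When $\theta=0$, the bracket defining $J$ is affine in $x^2$, so
$$J(t,0)=\min\Big\{\frac t{1-t},\ \log_2\frac1{1-t}\Big\}.$$
The threshold for safe acceptance is therefore the budget fraction
$$\boxed{\,t^*(r)=1-\frac1{\max(1+r,\ 2^r)}\,}$$

*Comparison with Gaussian curtailment.* If only $\lambda=0$ had to be protected, $J$ would be replaced by $t(1-\theta)^2/(1-t)$; see Appendix E.1. The threshold at $\theta=0$ would then be $1-1/(1+r)$. This agrees with $t^*(r)$ exactly when $r\le1$.

In the second regime the level stays fixed.

**Theorem 4 (Fixed level).** *Consider the fixed-budget test at level $\alpha\in(0,1/2)$, in a local model with drift $0$. Let $\mathrm{Sav}(\beta,K)$ be the supremum of $\limsup_N\mathbb E(1-\tau_N/K)_+$ over all rules with $\mathrm{Loss}_\gamma(\tau_N)\le\beta$. There are $c,C,\beta_0>0$, depending only on $\alpha$, such that*
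$$c\,\beta^{1/m_*}\le\mathrm{Sav}(\beta,K)\le C\,\beta^{1/m_*}\qquad\text{whenever }\beta\le\beta_0\text{ and }K\ge\beta^{-1/m_*}.$$

At $\alpha=0.05$, the best saving thus has order $\beta^{1/5}$. Theorems 3 and 4 are proved in Appendix E.

## 5 Toy examples

**The size of the effect.** The table gives the limiting fraction of the budget that can be saved on agents with equal means, before rounding to an interim.

| Allowed loss $\beta$ | $\alpha^{1/2}$ | $\alpha$ | $\alpha^2$ | $\alpha^4$ |
|---|---|---|---|---|
| Safe for Gaussian shifts | $2/3$ | $1/2$ | $1/3$ | $1/5$ |
| Safe for all distributions | $2/3$ | $1/2$ | $1/4$ | $1/16$ |

**Why the screen is needed.** Fix $c$ with $2<c<2K/(K-1)$. Let $P$ be the point mass at $c/n$ and let $Q=\mathrm{Bernoulli}(1/n)$. With probability tending to $1/(eK)$ as $N\to\infty$, exactly one score equals $1$ and it falls in the first interim.

On this event $|D_k(\sigma)|\to1$ in probability, while $D_k=ct_k-1$. Hence $p_k\to1$ for $k<K$ and $p_K\to0$, so AdaStop rejects exactly at the last interim. Yet all the standardized differences used in Algorithm 1 eventually lie in $[-1,1]$. An unscreened rule that accepts on such values loses at least $1/(eK)$ of power in the limit, however small $\alpha$ is.

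## 6 Conclusion and future works

For two agents and large interims, distribution-free early acceptance is governed by a Gaussian drift and a Poisson number of unseen outliers. This yields a safe rule for AdaStop whose acceptance time cannot be improved to first order as $\alpha\to0$.

Two questions remain open. One is to find a numerical screen that gives useful savings at small $N$. The other is to treat several agents, where accepting one pair changes the boundaries of the others.

## A Index of notations

- $N,K,n,t_k$: interim size, number of interims, budget per agent, and fraction used.
- $D_k,s_k,R_k$: difference of sums, empirical scale, and empirical range.
- $\rho,\tau$: interims of rejection and of early acceptance.
- $p_j^\pm,\mathrm{Loss}_\gamma$: p-values and worst-case loss for the data.
- $\pi_j^\pm,\mathcal L_\gamma$: their counterparts in the model $(W,M)$.

## B Proof of Theorem 1

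**Part (a).** Condition on the unordered pool of each interim. The boundaries are then fixed, and the observed labelling has the law of $\sigma$. By definition of $\underline B_k$,
$$\mathbb P_\sigma(\sigma\in\widehat S_k,\ |D_k(\sigma)|<\underline B_k)\le\beta/K.$$
Summing over $k$ proves the claim.

**Part (b).** Let $d$ be an odd positive integer and let $0<\nu<d$. Take $P$ to be the point mass at $d/N$, and $Q=\mathrm{Bernoulli}(\nu/N)$. Let $C_k$ count the ones among the $Y$-scores of the first $k$ interims, so that $D_k=dk-C_k$.

Fix $d,\nu,K$ and let $N\to\infty$. Then $(C_k)$ converges to a walk with $\mathrm{Poisson}(\nu)$ steps. The $X$-scores contribute to $D_k(\sigma)$ a centred term of variance at most $d^2k/N$. Given the counts, $D_k(\sigma)$ therefore converges in law to a sum of $C_k$ independent uniform signs. For fixed counts and large $N$, this gives three facts.

1. Suppose $k$ is odd and $C_k=dk$. Then $D_k=0$ and $C_k$ is odd, so $\mathbb P_\sigma(|D_k(\sigma)|\le1/2)\to0$. Thus $\underline B_k\ge1/2$, and the heuristic accepts at $k$ if it is still running.

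2. Suppose $dk/2<C_k\le c_0$. Then $|D_k|<C_k$, so $p_k\ge2^{-c_0}$. With the heuristic, each interim removes mass at most $(\alpha+\beta)/K\le1/K$, so rejection at $k$ requires $p_k\le k/K$. There is no rejection at $k$ if $K>2^{c_0}k$.

3. Suppose $C_K\le K(d+\nu)/2$. Then $D_K\ge K(d-\nu)/2$, and Hoeffding's inequality gives $\limsup_N p_K\le2e^{-K(d-\nu)^2/(8d)}$.

To choose the parameters, first consider the limit walk with $\nu=d$. Take $d$ so large that
$$\mathbb P(\exists k\ge1:\ C_k\le dk/2)\le\sum_{k\ge1}e^{-dk/8}<\eta/4.$$
Along odd $k$, the process $C_k-dk$ is an irreducible, centred, finite-variance walk on $\mathbb Z$. It therefore visits $0$ almost surely. Choose $k_0$ so that such a visit occurs by $k_0$ with probability above $1-\eta/4$. Choose $c_0$ with $\mathbb P(C_{k_0}>c_0)<\eta/4$.

With probability above $1-3\eta/4$, the hypothesis of fact 1 then holds for some $k\le k_0$, and that of fact 2 holds for all $k\le k_0$. By continuity, this event has probability above $1-\eta$ for some $\nu<d$. Fix this $\nu$.

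Next take $K>2^{c_0}k_0$ so large that the hypothesis of fact 3 has probability above $1-\eta$ and its bound is below $\alpha/K$. Finally take $N$ large, noting that only finitely many values of the counts are involved.

By facts 1 and 2, the heuristic accepts with probability at least $1-\eta$. By fact 3 and (1), AdaStop without it rejects with probability at least $1-\eta$. ∎

## C Proof of Theorem 2 and Proposition 1

### C.1 Proof of Theorem 2(a)

**Extracting a Gaussian rule.** Put $\xi=(X^\circ-\mathbb EX^\circ)/v$ and $\zeta=-(Y^\circ-\mathbb EY^\circ)/v$, so that $\mathbb E\xi^2+\mathbb E\zeta^2=1$. Then
$$W^N_k:=\frac{D_k}{v\sqrt n}=\mu t_k+\frac1{\sqrt n}\sum_{l\le kN}(\xi_l+\zeta_l).$$
Take a subsequence along which the law of $\tau_N$ converges. By tightness, $(\tau_N,W^N)$ converges in law to some $(\tau,W)$ along a further subsequence, and $W$ has law $\mathbb P_\mu$.

The vector $(\mathbf 1\{\tau_N=k\},W^N_1,\dots,W^N_k)$ is independent of the later increments of $W^N$, and independence passes to the limit. Hence $g_k=\mathbb P(\tau=k\mid W)$ depends only on $W_1,\dots,W_k$. These functions define a Gaussian rule $h$. It remains to bound the probability in (2) at arbitrary parameters $(\mu',\lambda)$.

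**Changing the drift.** Put $u=\mu'-\mu$. Let $\tilde\xi$ be $\xi\mathbf 1\{|\xi|\le n^{1/4}\}$ minus its mean, and define $\tilde\zeta$ likewise. Tilt the laws of $X$ and $Y$ by the densities
$$1+u\tilde\xi/\sqrt n\qquad\text{and}\qquad1+u\tilde\zeta/\sqrt n.$$
These tend to $1$ uniformly. Since $\tilde\xi\to\xi$ and $\tilde\zeta\to\zeta$ in $L^2$, a second-order expansion shows that the log-likelihood ratio of the whole sample is
$$u(W^N_K-\mu)-u^2/2+o_P(1).$$
Its limit is $\log(d\mathbb P_{\mu'}/d\mathbb P_\mu)(W)$.

We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). If a statistic and the likelihood ratio converge jointly to $(T,\Lambda)$ with $\mathbb E\Lambda=1$, then under the alternative the statistic has limit law $\mathbb E[\Lambda\mathbf 1\{T\in\cdot\}]$. So, under the tilted laws, $(\tau_N,W^N)$ converges to the law of $(\tau^h,W)$ under $\mathbb P_{\mu'}$.

The tilted laws also satisfy the assumptions of Lemma 1 with drift $\mu'$. Their variances converge to the original ones, and their means differ by $v(\mu'+o(1))/\sqrt n$. Lindeberg's condition holds because the densities are bounded.

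**Adding outliers.** Use the tilted scores as the primed scores of Lemma 1. Mark each $X$-score with probability $\lambda/n$ and add $G_N$ to it. The resulting samples are still i.i.d., so the bound on the loss applies to them.

Let $\tau_N'$ be the rule run on the primed scores with the same auxiliary randomness. On $\{M_k=0\}$, the events $\{\tau_N=k\}$ and $\{\tau_N'=k\}$ coincide. Moreover, $M$ is independent of $\tau'_N$ and of the primed scores. Part 3 of Lemma 1 gives
$$\beta\ \ge\ \sum_{k<K}\mathbb P(\tau_N'=k,\ M_k=0,\ E^+)\ \longrightarrow\ \mathbb P_{\mu',\lambda}\big(\tau^h<\infty,\ M_{\tau^h}=0,\ \exists j:\pi_j^+\le\gamma_j\big).$$
Subtracting $G_N$ instead treats the other sign. Hence $\mathcal L_\gamma(h)\le\beta$. ∎

### C.2 Proof of Theorem 2(b)

The main step is the following uniform bound, proved in Appendix D.

**Lemma 2.** *Suppose each $h_k$ has bounded support and is continuous almost everywhere. Let $\tau_{N,\varepsilon}$ be the stopping time of Algorithm 1. Then*
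$$\limsup_{\varepsilon\to0}\ \sup_{N\ge1}\ \mathrm{Loss}_\gamma(\tau_{N,\varepsilon})\le\mathcal L_\gamma(h).$$

Put $\delta=\eta/3$, and modify $h$ in three steps.

1. Set each $h_k$ to zero outside a large cube. With the same uniform variables, this can only delay stopping. Since $M$ is nondecreasing, $\mathcal L_\gamma$ does not increase. For a large enough cube, the stopping time changes with probability at most $\delta$ whenever $|\mu|\le1/\eta$.

2. Multiply each $g_k$ by $1-\delta$. The supports remain bounded, and now $\mathcal L_\gamma\le(1-\delta)\beta$.

3. Approximate each $h_k$ in $L^1(\mathbb R^k)$ by a continuous, compactly supported $h_k'$ with values in $[0,1]$. The density of $(W_1,\dots,W_k)$ is bounded uniformly in $\mu$. We can therefore make the stopping time change with probability at most $\delta\beta/2$, for all $\mu$.

Thus $\mathcal L_\gamma(h')<\beta$. Lemma 2 provides an $\varepsilon$ for which the loss is at most $\beta$ for every $N$.

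Keep this $\varepsilon$ fixed. In a local model, Lemma 1 without marks shows that all screens hold with probability tending to $1$, and that $s_k/v\to1$. The stopping time therefore converges in law to $\tau^{h'}$. For $|\mu|\le1/\eta$, the three steps changed the law by at most $3\delta=\eta$. ∎

### C.3 Proof of Proposition 1

Start with scores from $P,Q$. Mark each $X$-score with probability $m/n$ and add $G$ to it. The event that there are exactly $m$ marks, all after interim $k$, has probability
$$\binom{(K-k)N}{m}\Big(\frac mn\Big)^m\Big(1-\frac mn\Big)^{n-m}\ \ge\ \Big(\frac{1-t_k}e\Big)^m.$$
It is independent of the original scores, and on it the rule behaves as before up to interim $k$.

Suppose also that $G$ exceeds the sum of the absolute values of the original scores. Then $D_K(\sigma)\ge D_K$ forces all marked scores to keep the sign $+$. In an interim with $q$ marks, this has probability $\prod_{i<q}\frac{N-i}{2N-i}\le2^{-q}$. Hence $p_K^+\le2^{-m}\le\gamma_K$.

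Letting $G\to\infty$ gives $\mathrm{Loss}_\gamma(\tau)\ge\mathbb P(\tau\le k)\,((1-t_k)/e)^m$. ∎

## D Proof of Lemmas 1 and 2

### D.1 Proof of Lemma 1

A common increasing affine change of the scores leaves the p-values unchanged, so assume $v=1$ and $\mathbb EY'=0$. The Lindeberg central limit theorem and the Poisson limit theorem give the convergence of $(W,M)$.

Lindeberg's condition also makes the largest term negligible and gives the law of large numbers for the squares. In each interim, the $2N$ primed scores $z$ therefore satisfy
$$\max|z|=o_P(\sqrt N),\qquad\sum z^2=N(1+o_P(1)),\tag{5}$$
and each agent's sum is $O_P(\sqrt N)$. This proves part 1. Since $M_K=O_P(1)$, these estimates remain true after the marked positions are deleted.

Fix $j$. Let $A$ be the event that $\sigma$ gives every marked position in the first $j$ interims its original sign, which is $+$ for $X$ and $-$ for $Y$. Then $\mathbb P_\sigma(A)=2^{-M_j}+o_P(1)$. On $A$ the marked scores cancel:
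$$D_j(\sigma)-D_j=D_j'(\sigma)-D_j'.\tag{6}$$

Given $A$, the interims are still independent. In an interim with $q$ unmarked positions, those receiving $+$ form a simple random sample, with sampling fraction $f=1/2+O_P(1/N)$. The signed sum of the unmarked scores has mean $(2f-1)\sum z=o_P(1)$ and variance
$$4f(1-f)\frac q{q-1}\sum(z-\bar z)^2=N(1+o_P(1)).$$

By Hájek (1960), a standardized sample sum is asymptotically normal when the sampling fraction stays away from $0$ and $1$ and $\max(z-\bar z)^2/\sum(z-\bar z)^2\to0$. By (5), this condition holds in probability, and the marked primed scores contribute $o_P(\sqrt N)$. Passing to almost surely convergent subsequences, we obtain
$$\sup_x\Big|\mathbb P_\sigma\big(\pm D_j'(\sigma)/\sqrt n\ge x\ \big|\ A\big)-\overline\Phi(x/\sqrt{t_j})\Big|=o_P(1).$$
Taking $x=\pm W_j$ and using (6) gives
$$\mathbb P_\sigma\big(A,\ \pm D_j(\sigma)\ge\pm D_j\big)=\pi_j^\pm+o_P(1).$$
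This proves part 2.

For part 3, choose $G_N$ so that $\sum_l(|X'_l|+|Y'_l|)<G_N$ with probability tending to $1$. When the marked scores are increased by $G_N$, every $\sigma\notin A$ then has $D_j(\sigma)<D_j$. The last probability, with sign $+$, thus equals $p_j^+$. The other sign is symmetric. ∎

### D.2 Proof of Lemma 2

Take any sequence of $(\varepsilon,N,P,Q)$ with $\varepsilon\to0$, and either sign. It suffices to find a subsequence along which
$$\limsup\ \mathbb P(\tau<\infty,\ E^\pm)\le\mathcal L_\gamma(h).$$
Since $s_k^2\le R_k^2/2$, the screen can hold only if $N\ge2/\varepsilon^2$. We may therefore assume $N\to\infty$.

**Step 1: a truncation level.** Let $U$ and $V$ be $X$ and $Y$ minus respective medians. For $H>0$, put
$$F(H)=N\,\mathbb E\big[\min(U^2/H^2,1)+\min(V^2/H^2,1)\big].$$
This function is continuous and tends to $0$ at infinity, with no moment assumption.

Outside an event of probability at most $4\cdot2^{-N}$, each median lies between the smallest and largest score of its agent in the first interim. Then $|U_l|,|V_l|\le R_k$ for all $l\le kN$. If also the screen holds at $k$ and $R_k>H$, then
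$$\sum_{l\le kN}\Big[\min\Big(\frac{U_l^2}{H^2},1\Big)+\min\Big(\frac{V_l^2}{H^2},1\Big)\Big]\ \ge\ \sum_{l\le kN}\frac{U_l^2+V_l^2}{R_k^2}\ \ge\ \frac{kNs_k^2}{R_k^2}\ \ge\ \frac k{\varepsilon^2}.$$
The left side has mean $kF(H)$. By Markov's inequality, this happens with probability at most $\varepsilon^2F(H)$.

If $F(H)\le1/\varepsilon$ for all $H>0$, let $H\downarrow0$. Each screen then holds with probability at most $\varepsilon+4\cdot2^{-N}$, and we are done. Otherwise choose $H$ with $F(H)=1/\varepsilon$.

Call a score an *outlier* if it is farther than $H$ from its median, and let $M_k$ count the outliers in the first $k$ interims. The bound above shows that
$$\mathbb P(\text{the screen holds at }k\text{ and }M_k>0)\to0.\tag{7}$$

**Step 2: the outliers are few.** Pass to a subsequence with $\mathbb EM_K\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $\mathbb P(M_1=0)\le e^{-\mathbb EM_K/K}\to0$, and (7) gives $\mathbb P(\tau<\infty)\to0$. So assume $\lambda<\infty$.

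Let $X',Y'$ have the laws of $X,Y$ conditioned on not being outliers. We can generate the data by drawing primed scores, marking positions independently, and replacing the marked scores by outliers. This is the construction of Lemma 1.

**Step 3: the other scores satisfy Lindeberg's condition.** Let $U',V'$ be the primed scores minus the original medians. Then
$$N\,\mathbb E[U'^2+V'^2]/H^2\ \ge\ F(H)-\mathbb EM_K/K\ \longrightarrow\ \infty.$$
The probability that a given score is an outlier tends to $0$. So eventually both $\mathbb P(U'\ge0)$ and $\mathbb P(U'\le0)$ are at least $1/3$. Hence $\operatorname{Var}U'\ge(\mathbb EU')^2/3$, which gives $\mathbb EU'^2\le4\operatorname{Var}U'$. The same holds for $V'$.

With $v^2=\operatorname{Var}X'+\operatorname{Var}Y'$, it follows that $H=o(v\sqrt N)$. The centred primed scores are bounded by $2H$, so Lindeberg's condition holds.

**Step 4: passage to the limit.** Let $\tau^\circ$ be Algorithm 1 run on the primed scores, with the same uniform variables and with the screen replaced by the condition $s'_k>0$. If $\tau=k$ and $M_k=0$, then $\tau^\circ\le k$, and so $M_{\tau^\circ}=0$. By (7),
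$$\mathbb P(\tau<\infty,\ E^\pm)\le\mathbb P(\tau^\circ<\infty,\ M_{\tau^\circ}=0,\ E^\pm)+o(1).\tag{8}$$

Pass to a subsequence along which $\sqrt n(\mathbb EX'-\mathbb EY')/v\to\mu\in[-\infty,\infty]$.

If $|\mu|=\infty$, apply part 1 of Lemma 1 to the centred primed scores. It gives $s_k'/v\to1$ and $|D_1'|/(s_k'\sqrt n)\to\infty$ in probability. As each $h_k$ has bounded support, $\mathbb P(\tau^\circ<\infty)\to0$.

If $\mu$ is finite, Lemma 1 applies directly. The $h_k$ are continuous almost everywhere and the limit walk has a density. Hence $(\tau^\circ,W,M)$ converges to the law of $(\tau^h,W,M)$ under $\mathbb P_{\mu,\lambda}$. By part 2 of Lemma 1, the upper limit of (8) is at most the probability in (2), and so at most $\mathcal L_\gamma(h)$. ∎

## E Proof of Theorems 3 and 4

We first record two estimates in the limit model.

**Lemma 3.** *For $1\le k<j\le K$, $w\ge0$, all $\mu,\lambda$ and either sign,*
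$$\mathbb P_{\mu,\lambda}\big(|W_k|\le w,\ M_k=0,\ \pi_j^\pm\le\alpha/2\big)\le\Psi(t_k,w).\tag{9}$$
*For every integer $m\ge1$,*
$$\mathbb P_{\mu,m}(M_k=0,\ M_K=m)\ge\frac{(1-t_k)^m}{e\sqrt m}.\tag{10}$$

*Proof.* For (9), take the sign $+$, put $t=k/j\ge t_k$, and condition on $M_j=m$ and $W_j=y$. The event $M_k=0$ has conditional probability $(1-t)^m\le(1-t_k)^m$. This suffices when $m\ge m_*$.

If $m<m_*$, then $\pi_j^+\le\alpha/2$ means $y\ge z_m\sqrt{t_j}$. Independently of $M$, the variable $W_k$ is conditionally $\mathcal N(ty,\ t_jt(1-t))$. The conditional probability that $W_k\le w$ is therefore at most
$$\exp\left(-\frac t{2(1-t)}\Big(z_m-\frac w{t\sqrt{t_j}}\Big)_+^2\right)\le\exp\left(-\frac{t_k}{2(1-t_k)}\Big(z_m-\frac w{t_k}\Big)_+^2\right),$$
because $t\ge t_k$ and $t\sqrt{t_j}\ge t_k$. The product of the two bounds is the $m$-th term of (3). The other sign is symmetric.

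The probability in (10) equals $(1-t_k)^me^{-m}m^m/m!$, and $m!\le e\sqrt m\,(m/e)^m$. ∎

### E.1 Proof of Theorem 3

**Safety.** Take $\gamma_j\equiv\alpha/2$. The function $\Psi(t,w)$ is continuous and nondecreasing in $|w|$. So each $h_k$ in (4) is the indicator of a bounded box, possibly empty.

If $\tau^h=k$ and $M_k=0$, the second condition in (4) excludes $\pi_j^\pm\le\alpha/2$ for $j\le k$. Summing (9) over the pairs $k<j$ gives
$$\mathcal L_\gamma(h)\le\binom K2\frac\beta{K^2}<\frac\beta2.$$
By Lemma 2, some $\varepsilon>0$ gives $\mathrm{Loss}_\gamma\le\beta/2$ for all $N$. By (1), $\{\rho<\infty\}\subset E^+\cup E^-$. The rule is therefore $\beta$-safe.

From now on, write $a=\log(1/\alpha)$, $t=t_k$ and $\mu=\theta\sqrt{2a}$.

**Part (a).** Given a $\beta$-safe rule, replace $\tau$ by $\infty$ on $\{\tau\ge\rho\}$. This is again a stopping time. By (1), it has $\mathrm{Loss}_\gamma\le\beta$ for $\gamma_j\equiv\alpha/(2K)$. By Theorem 2(a), it suffices to show that $\mathbb P_\mu(\tau^h\le k)\to0$, uniformly over Gaussian rules with $\mathcal L_\gamma(h)\le\alpha^r$.

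The bracket defining $J$ decreases on $[0,\theta]$, so it has a minimizer $x\in[\theta,1]$. Put
$$\mu'=x\sqrt{2a},\qquad u=\mu'-\mu\ge0,\qquad y=a^{1/4},\qquad m=\big\lceil(1-x^2)\log_2(1/\alpha)+\log_2K\big\rceil.$$
If $W_K\ge\mu'$ and $M_K=m$, then $\pi_K^+\le2^{-m}\alpha^{x^2}/2\le\alpha/(2K)$.

Let $A=\{\tau^h\le k,\ W_k\ge\mu t-y\}$. On $A$, the likelihood ratio of drift $\mu'$ to drift $\mu$ over the first $k$ interims is
$$e^{u(W_k-\mu t)-u^2t/2}\ \ge\ e^{-uy-u^2t/2}.$$
Under drift $\mu'$ and given $A$, the event $W_K\ge\mu'$ has probability at least $\overline\Phi\big((ut+y)/\sqrt{1-t}\big)$. Evaluating (2) at $(\mu',m)$ and using (10), we get
$$\alpha^r\ \ge\ \mathbb P_\mu(A)\ e^{-uy-u^2t/2}\ \overline\Phi\Big(\frac{ut+y}{\sqrt{1-t}}\Big)\ \frac{(1-t)^m}{e\sqrt m}.$$

Recall that $-\log\overline\Phi(z)=z^2/2+O(\log(2+z))$ for $z\ge0$. The negative logarithm of the factor multiplying $\mathbb P_\mu(A)$ is thus
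$$\frac{u^2t}{2(1-t)}+m\log\frac1{1-t}+o(a)=aJ(t,\theta)+o(a),$$
and the error does not depend on $h$. Since $J(t,\theta)<r$,
$$\mathbb P_\mu(\tau^h\le k)\le\alpha^{\,r-J(t,\theta)-o(1)}+\overline\Phi(y)\longrightarrow0.$$

**Part (b).** Fix $\alpha$ and let $N\to\infty$. By Lemma 1, the screens hold with probability tending to $1$, and $\tau$ converges in law to $\tau^h$. By (1) and Lemma 1,
$$\limsup_N\mathbb P(\rho\le k)\le\mathbb P_\mu\big(\exists i\le k:\ |W_i|\ge z_0\sqrt{t_i}\big).$$

Now let $\alpha\to0$. We have $W_i=\theta t_i\sqrt{2a}+O_P(1)$ and $z_0\sim\sqrt{2a}$. Since $\theta<1$, the last probability tends to $0$. This also handles the second condition in (4).

For the first condition, put $x_m=z_m/\sqrt{2a}\in[0,1]$. The tail estimate above gives $m\log2=(1-x_m^2)a+O(\log a)$, uniformly in $m\le m_*$. Therefore
$$-\frac{\log\Psi(t,W_k)}a=\min_{m\le m_*}\left[\frac t{1-t}(x_m-\theta)_+^2+(1-x_m^2)\log_2\frac1{1-t}\right]+o_P(1)\ \ge\ J(t,\theta)+o_P(1).$$
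Since $J(t,\theta)>r$, we have $\Psi(t,W_k)\le\alpha^r/K^2$ with probability tending to $1$. Hence $\mathbb P_\mu(\tau^h\le k)\to1$. ∎

*The Gaussian benchmark.* If (2) is restricted to $\lambda=0$, keep only the term $m=0$ in (3). In part (a), take $\lambda=0$ and $\mu'=\overline\Phi^{-1}(\alpha/(2K))\sim\sqrt{2a}$. Both computations then give the exponent $t(1-\theta)^2/(1-t)$.

### E.2 Proof of Theorem 4

By Theorem 2, $\mathrm{Sav}(\beta,K)$ is the supremum of $\mathbb E_0(1-\tau^h/K)_+$ over Gaussian rules with $\mathcal L_\gamma(h)\le\beta$.

**Upper bound.** Take $\mu=0$ and $\lambda=m_*$. If $M_K=m_*$, then $\min(\pi_K^+,\pi_K^-)\le2^{-m_*-1}\le\alpha/2$. Adding the two signs and using (10) gives
$$\mathbb P_0(\tau^h\le k)\le C'\beta\,(1-t_k)^{-m_*},\qquad C'=2e\sqrt{m_*}.$$
For every $s>0$, the saving is thus at least $s$ with probability at most $\min(1,C'\beta s^{-m_*})$. Since $m_*\ge2$, integrating over $s$ gives the bound $2(C'\beta)^{1/m_*}$.

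**Lower bound.** Since $K\beta^{1/m_*}\ge1$, there is an interim $k$ with
$$\tfrac12\beta^{1/m_*}\le1-t_k\le\beta^{1/m_*}.$$
Put $z=z_{m_*-1}>0$. Accept at this interim if $|W_k|\le z/4$, and never accept early otherwise.

Only $j=K$ can give a rejection, so (9) yields $\mathcal L_\gamma(h)\le\Psi(t_k,z/4)$. The term $m=m_*$ of (3) is at most $\beta$. For small $\beta$ we have $t_k\ge1/2$, so every other term is at most $\exp(-z^2\beta^{-1/m_*}/32)$. This is at most $\beta$ once $\beta\le\beta_0(\alpha)$.

Hence $\mathcal L_\gamma(h)\le\beta$, and the expected saving is at least $\tfrac12\big(1-2\overline\Phi(z/4)\big)\,\beta^{1/m_*}$. ∎
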